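# Sample Complexity of Tree Search Configuration: Beyond the Tree-Size Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-cut selects nodes, cutting planes, and branching variables using weighted scoring rules, and the weights can be learned from sample instances. For general scoring rules, the guarantee of Balcan, Prasad, Sandholm, and Vitercik and its sharpening by Cheng and Basu are linear in the cap $\kappa$ on the size of the search tree. They are cubic in $\kappa$ when the goal is to minimize tree size. We show that, up to a logarithmic factor that we prove necessary, the cap can be replaced by the expected tree size of the configuration being evaluated. The new bound holds for all configurations simultaneously, needs no further assumptions, and is never worse than the old one by more than a constant factor. For minimizing tree size, we give a learner whose error is governed by the tail of the best configuration's tree size, and we prove a matching lower bound for essentially every tail. When the best configuration builds trees of bounded size, the dependence on $\kappa$ drops from cubic to nearly linear, whereas minimizing average tree size needs quadratically many samples. Finally, we show that random tie-breaking makes the dependence on tree size logarithmic for bounded costs.

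## 1 Introduction

Tree search is the standard way to solve integer programs and constraint satisfaction problems exactly. Its running time depends on many small decisions. *Branch-and-cut (B&C)*, for example, must repeatedly decide which node to expand, which cutting plane to add, and which variable to branch on. Solvers make these decisions by ranking the options with a weighted sum of *scoring rules*. Good weights vary between applications, so it is natural to learn them from instances drawn from the application's distribution.

We study how many instances this takes. Balcan, Prasad, Sandholm, and Vitercik [5] gave a bound in a general model of tree search, in which scoring rules may depend on the entire history of the run. Their bound is proportional to the cap $\kappa$ at which the search is abandoned. Search trees often have heavy-tailed sizes [17], so a cap that is rarely reached can far exceed the size of a typical tree. The bound thus charges a good configuration for the largest tree that any configuration is allowed to build.

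We prove guarantees, in the same model, that charge each configuration only for its own trees. We also show that these guarantees are optimal.

### 1.1 Summary of main contributions and overview of techniques

Suppose that tree search has $d$ tunable weights, and that each round consists of $t$ steps offering $T_1,\dots,T_t$ actions. Let $B=d\sum_j\log_2T_j$. The main tree search theorem of Balcan et al. [5, Theorem 5.2] bounds the pseudo-dimension by $O(B\kappa+d\log d)$, and Cheng and Basu [12] improved this to $O(B\kappa)$. The table compares the resulting sample sizes with ours, for accuracy $\varepsilon$ and constant confidence.

| Cost | Best configuration | From [5, 12] | This paper |
|---|---|---|---|
| Any cost in $[-H,H]$ | Mean tree size $\tau$ | $\frac{H^2}{\varepsilon^2}B\kappa$ | $\frac{H^2}{\varepsilon^2}B\tau\log\left(2+\min\left\{\frac\kappa\tau,\frac H\varepsilon\right\}\right)$ |
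| Tree size | Tree size at most $M$ | $\frac{B\kappa^3}{\varepsilon^2}$ | $\frac{BM^3}{\varepsilon^2}+\frac\kappa\varepsilon\left(BM+d\log\frac{e\kappa}\varepsilon\right)$ |

Our first contribution is the bound in the first row (Theorem 3.4 and Corollary 3.5). It remains finite when there is no cap, although the pseudo-dimension can then be infinite. The difficulty is that a configuration with small mean tree size may still have some very long runs, and long runs can overfit. Truncating at the point suggested by Markov's inequality gives only $O(H^3B\tau/\varepsilon^3)$ samples. We instead sort the runs of each configuration into geometric size classes. The complexity of a class grows in proportion to its tree size, while its probability, and hence its variance, shrinks at the same rate. Sorting runs by the numerical precision they require gives an exponentially smaller bound under random tie-breaking (Theorem 3.6).

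Our second contribution is a learner for minimizing expected tree size (Theorem 4.1). It uses the fact that a run exceeding a large size also exceeds every smaller size. The probability of a very large tree can therefore be bounded by that of an event of much lower complexity. The guarantee adapts to the tail of the best configuration's tree size, and the second row of the table is a special case.

Our third contribution is a set of lower bounds, which hold already with one step per round. The logarithm in the first row is necessary (Theorem 5.2). Our tree-size guarantee is optimal up to a universal constant, separately for each tail (Theorem 5.3). Choosing the configuration with the smallest average tree size does not attain it (Theorem 5.4). These results also show that the dependence on $\kappa$ cannot be improved in the worst case over distributions, so any improvement must depend on the distribution.

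### 1.2 Related work

**Guarantees for tree search configuration.** Gupta and Roughgarden [18] introduced the learning-theoretic model of algorithm configuration, and Balcan et al. [3] applied it to branching. Following [5], Balcan et al. [6] obtained bounds in terms of tree depth for *path-wise* scoring rules, which see only the path from the root to the current node. We make no such restriction. Cheng and Basu [12] also treat piecewise-polynomial scores. Other work gives upper bounds [7, 13] and lower bounds [19] for learning cuts at the root. The data-dependent guarantees in [3, 5, 9, 12] bound the Rademacher complexity of the entire class, so they assign the same error to every configuration.

**Adaptive caps.** The work closest to ours is by Balcan, Sandholm, and Vitercik [8]. Their procedure doubles a cap and bounds the complexity of the capped class at each stage, an idea that we also use. Its sample size depends on the optimal running time. However, it optimizes a relaxed objective that truncates a fixed fraction of the longest runs, and it applies only to resource usage. We handle arbitrary costs and the full expectation up to $\kappa$, and we obtain matching lower bounds. Weisz et al. [23] observed that expected running time cannot be learned with no cap at all.

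**Techniques from learning theory.** Hypothesis-dependent generalization bounds are studied in [22]. Maurer and Pontil [20] showed that minimizing a confidence bound can beat minimizing the empirical average. We use Dudley's packing argument [15] and peeling [16]. The use of noise to spread out discontinuities comes from [4, 18]. Our lower bounds combine bit extraction [10], Assouad's method [1], and a coupon-collector argument of the kind used in [2]. Sharma [21] also uses history-dependent decisions to encode many bits in one parameter.

## 2 Problem formulation

This section describes the tree search model and the one result from empirical process theory that we need.

### 2.1 Tree search

We use the model of [5, Section 5]. A run on an instance $x$ consists of $\kappa$ rounds of $t$ steps each. In step $j$, the algorithm is in some state $\omega$ and has $T_j\ge2$ actions. It takes the action $k$ that maximizes
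$$\sum_{i=1}^{d_j}\mu_j[i]\,\mathtt{score}_{j,i}(k,\omega),$$
breaking ties toward the smallest $k$. The action determines the next state. The scoring rules are fixed but arbitrary. A *configuration* is a vector $\mu=(\mu_1,\dots,\mu_t)\in\mathbb R^d$, where $d=\sum_jd_j$. Its *cost* $f_\mu(x)\in[-H,H]$ is determined by $x$ and the final state. We write
$$\Lambda=\sum_{j=1}^t\log_2T_j,\qquad B=d\Lambda .$$

A state is *terminal* if no action changes it. Let $L_\mu(x)$ be the first round that ends in a terminal state, or $\kappa$ if there is no such round. In B&C each round expands one node, so we call $L_\mu(x)$ the *tree size*. In Section 3 we allow $\kappa=\infty$, and a run that never terminates may then have any cost in $[-H,H]$.

### 2.2 Learning theory background

Instances are drawn from an unknown distribution $P$, and $P_N$ is the empirical distribution of $N\ge d$ independent samples. We write $Qg$ for the mean of a function $g$ under a distribution $Q$. A *learner* maps the samples to a configuration $\hat\mu$, and its *excess cost* is $Pf_{\hat\mu}-\inf_\mu Pf_\mu$. We fix $\delta\in(0,1)$ and let $\ell=\ln(1/\delta)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We make the usual measurability assumptions.

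The pseudo-dimension bound of [5], as sharpened in [12], shows that with probability at least $1-\delta$,
$$\sup_\mu|Pf_\mu-P_Nf_\mu|\lesssim H\sqrt{\frac{B\kappa+\ell}{N}}.\tag{1}$$
This is the guarantee we improve. Our tool is the following standard inequality. It combines the bound on the expected supremum in [14, Corollary 5.1] with Talagrand's inequality in the form of [11].

**Theorem 2.1** ([11, 14]). *Let $\mathcal G$ be a class of functions into $[-1,1]$, and let $A\ge e$ and $D\ge1$. Suppose that for every finitely supported $Q$ and every $z\in(0,1]$, the class is covered by $(A/z)^D$ balls of radius $z$ in $L_2(Q)$. Suppose also that $Pg^2\le q$ for all $g\in\mathcal G$, where $q\in(0,1]$. Then for every $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$\sup_{g\in\mathcal G}|Pg-P_Ng|\lesssim\sqrt{\frac{q\Gamma}N}+\frac\Gamma N,\qquad\text{where }\Gamma=D\ln\frac Aq+\xi .$$

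## 3 Learning with arbitrary costs

In this section we first show that short runs have low complexity, whatever happens on long runs (Section 3.1). We then derive our main generalization bound (Section 3.2) and apply it to random tie-breaking (Section 3.3).

### 3.1 The structure of short runs

We use only the following property of tree size. Stating it abstractly lets us apply it to a second quantity in Section 3.3.

**Definition 3.1.** Consider costs $f_\mu$ and functions $L_\mu$ with values in $\{1,\dots,\kappa\}$. The *$s$-outcome* of $\mu$ on $x$ is the pair $(L_\mu(x),f_\mu(x))$ if $L_\mu(x)\le s$, and the symbol $\bot$ otherwise. For $\Lambda\ge1$, the functions $L_\mu$ form a *$(d,\Lambda)$-grading* if the following holds. For all integers $s\ge1$ and $m\ge d$ and any $m$ instances, the vector of $s$-outcomes on these instances takes at most $(2e\,4^{\Lambda s}m/d)^d$ values as $\mu$ varies.

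**Lemma 3.2.** *Tree size is a $(d,\Lambda)$-grading.*

*Proof.* We may assume $s\le\kappa$. Fix $x$, and arrange all action sequences for the first $s$ rounds in a tree with $2^{\Lambda s}$ leaves. Each internal node determines a state. The difference between the scores of two actions at that node is therefore a linear function of $\mu$.

Map each such pair of actions to the pair of leftmost leaves below them. This map is injective, so there are at most $4^{\Lambda s}$ linear functions. Their signs in $\{-,0,+\}$ determine the first $s$ rounds, and hence the $s$-outcome.

For $m$ instances there are at most $K=4^{\Lambda s}m\ge d$ linear functions. By the standard count of faces in a hyperplane arrangement, they have at most $\sum_{i\le d}2^i\binom Ki\le(2eK/d)^d$ sign vectors. ∎

An *$s$-event* of $\mu$ is either $\{L_\mu>s\}$, or $\{a<L_\mu\le s\}$ for an integer $0\le a<s$. We measure how well an $s$-event of probability $q$ can be estimated by the width
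$$w(s,q)=\sqrt{\frac{q\,(Bs+d\ln(e/q)+\ell)}N}+\gamma(s),\qquad\text{where}\quad\gamma(s)=\frac{Bs+d\ln(eN/d)+\ell}N,$$
with $w(s,0)=\gamma(s)$. Since $q\ln(e/q)$ increases on $[0,1]$, the width increases with $q$. Since $\ln(e/q)$ decreases,
$$w(s,q')\le\sqrt c\;w(s,q)\qquad\text{whenever }q\le q'\le cq.\tag{2}$$
Treating $q\ge d/N$ and $q<d/N$ separately gives
$$\gamma(s)\le w(s,q)\le\sqrt{q\gamma(s)}+2\gamma(s)\le q+3\gamma(s).\tag{3}$$

**Lemma 3.3.** *There is a universal constant $C_1\ge1$ such that for any $(d,\Lambda)$-grading, the following holds with probability at least $1-\delta$. For all $\mu$, all $s\ge1$, and every $s$-event $E$ of $\mu$, writing $q=P(E)$ and $\hat q=P_N(E)$:*

1. *$w(s,\hat q)\le C_1w(s,q)$;*
2. *$|q-\hat q|\le C_1w(s,\hat q)$;*
3. *if $E=\{a<L_\mu\le s\}$, then $|P(f_\mu\mathbf 1_E)-P_N(f_\mu\mathbf 1_E)|\le C_1H\,w(s,\hat q)$.*

*Proof sketch.* The functions involved have covering numbers at most $(9\cdot4^{\Lambda s}/z)^{4d}$. Because $s$ appears in the base and not in the exponent, the term $\ln(e/q)$ in the width is not multiplied by $s$. We apply Theorem 2.1 for each $s$ and each dyadic value of $q$. Appendix A gives the details. ∎

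### 3.2 Replacing the cap by the expected tree size

We now define an error estimate for each configuration. Fix $\mu$ and a distribution $Q$. For integers $a\ge1$ and $J\ge0$, let $s_{-1}=0$ and $s_i=2^ia$ for $i\ge0$. Let
$$q_i=Q(s_{i-1}<L_\mu\le s_i),\qquad q_+=Q(L_\mu>s_J),$$
and set
$$\Phi_Q(a,J)=C_1\sum_{i=0}^Jw(s_i,q_i)+\mathbf 1\{s_J<\kappa\}\bigl(2q_++C_1w(s_J,q_+)\bigr).$$
Define $\operatorname{err}(\mu)=\min\{2,\inf_{a,J}\Phi_{P_N}(a,J)\}$. This quantity depends on the samples only through the sizes of the $N$ trees that $\mu$ builds.

**Theorem 3.4.** *Let $L_\mu$ be tree size or any other $(d,\Lambda)$-grading. Let $\tau_\mu=PL_\mu$ and*
$$V_\mu=\min\left\{\tau_\mu\log_2\left(2+\frac{\min\{\kappa,N/B\}}{\tau_\mu}\right),\ \sqrt{PL_\mu^2}\right\},$$
*with $V_\mu=\infty$ if $\tau_\mu=\infty$. With probability at least $1-\delta$, for all $\mu$ simultaneously,*
$$|Pf_\mu-P_Nf_\mu|\le H\operatorname{err}(\mu)\lesssim H\sqrt{\frac{BV_\mu+\ell}N}.$$
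*The same bound holds with $V_\mu$ computed under $P_N$ in place of $P$.*

*Proof.* Assume the conclusions of Lemma 3.3, and fix $\mu$.

*The first inequality.* Given $a$ and $J$, split $f_\mu$ over the events $\{s_{i-1}<L_\mu\le s_i\}$ for $0\le i\le J$ and the remaining event $\{L_\mu>s_J\}$. Part 3 of the lemma handles the former. The remaining event is empty if $s_J\ge\kappa$. Otherwise it contributes at most $H\,(P(L_\mu>s_J)+P_N(L_\mu>s_J))$, which we bound using part 2. The total is at most $H\Phi_{P_N}(a,J)$. The bound $2H$ is trivial.

*The second inequality.* Parts 1 and 2 give $\Phi_{P_N}(a,J)\lesssim\Phi_P(a,J)$. It therefore suffices to bound $\Phi_Q$, for any distribution $Q$, in terms of the moments of $L_\mu$ under $Q$. Let $\tau$ be either $QL_\mu$ or $(QL_\mu^2)^{1/2}$, and assume it is finite. In both cases $1\le QL_\mu\le\tau\le\kappa$. Let
$$\eta=\sqrt{(B\tau+\ell)/N}.$$
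If $\eta\ge1$, then $\operatorname{err}(\mu)\le2\eta$ and we are done. Otherwise choose
$$a=\lceil\tau\rceil,\qquad J=\left\lceil\log_2\min\{\kappa/\tau,\,1/\eta\}\right\rceil .$$
Then $s_i\le2^{i+1}\tau$ and $2^J\le2/\eta$. Markov's inequality gives $q_i\le\min\{1,2^{1-i}\}$.

Each of $B\tau/N$, $d/N$, and $\ell/N$ is at most $\eta^2$, so
$$\sum_{i=0}^J\gamma(s_i)\le2^{J+2}\eta^2+(J+1)\,\eta^2\bigl(\ln(e/\eta^2)+1\bigr)\lesssim\eta .$$
If $s_J<\kappa$, then $2^J<\kappa/\tau$, and so $2^J\ge1/\eta$. Markov's inequality then gives $q_+\le\eta$. By (3), the last term of $\Phi_Q$ is $O(\eta)$. The geometric decay of the $q_i$ gives
$$\sum_{i=0}^J\sqrt{\frac{q_i\,(d\ln(e/q_i)+\ell)}N}\lesssim\sqrt{\frac{d+\ell}N}\le\eta .$$
Combining these three bounds,
$$\Phi_Q(a,J)\lesssim\eta+\sqrt{\frac BN}\,\sum_{i=0}^J\sqrt{q_is_i}.\tag{4}$$

For $i\ge1$ we have $s_i=2s_{i-1}<2L_\mu$ on the $i$th event. Hence $\sum_iq_is_i\le s_0+2QL_\mu\le4\tau$. By Cauchy–Schwarz, the sum in (4) is at most $2\sqrt{(J+1)\tau}$. Since $1/\eta\le1/\eta^2\le N/(B\tau)$, we have
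$$J+1\lesssim\log_2\bigl(2+\min\{\kappa,N/B\}/\tau\bigr).$$
Taking $\tau=QL_\mu$ proves the bound with the first expression in $V_\mu$.

If instead $\tau=(QL_\mu^2)^{1/2}$, then $q_i\le4^{1-i}$, and the sum in (4) is $O(\sqrt\tau)$. This proves the bound with the second expression. ∎

Since $V_\mu\le\kappa$, Theorem 3.4 implies (1). It also yields a learner that needs no advance knowledge of any tree size.

**Corollary 3.5.** *Let $\hat\mu$ minimize $P_Nf_\mu+H\operatorname{err}(\mu)$ to within $H/\sqrt N$. Let $\mu^*$ be any configuration, let $\tau$ be its expected tree size, and let $0<\varepsilon\le H$. Then*
$$N=O\left(\frac{H^2}{\varepsilon^2}\left(B\tau\log\left(2+\min\left\{\frac\kappa\tau,\frac H\varepsilon\right\}\right)+\ell\right)\right)$$
*samples suffice to ensure $Pf_{\hat\mu}\le Pf_{\mu^*}+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Applying Theorem 3.4 to $\hat\mu$ and to $\mu^*$ gives
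$$Pf_{\hat\mu}\le P_Nf_{\hat\mu}+H\operatorname{err}(\hat\mu)\le Pf_{\mu^*}+2H\operatorname{err}(\mu^*)+H/\sqrt N .$$
With $y=N/(B\tau)$, we have $BV_{\mu^*}/N\le y^{-1}\log_2(2+\min\{\kappa/\tau,y\})$. This is at most a small multiple of $\varepsilon^2/H^2$ once $y$ is a large multiple of $(H/\varepsilon)^2\log(2+\min\{\kappa/\tau,H/\varepsilon\})$. ∎

For example, consider B&C on integer programs with $n$ variables and at most $r$ distinct candidate cuts per node. As in [5], tuning node, cut, and variable selection together gives $B=O(d\log(\kappa rn))$. For a cost with a fixed range, such as the indicator that the instance is left unsolved, the cap now enters the sample complexity only through logarithms.

### 3.3 Learning with random tie-breaking

Suppose that at each step, the algorithm adds an independent uniform number from $[0,\sigma]$ to the score of each action. We regard these numbers as part of the instance, so all expectations below refer to the randomized algorithm.

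**Theorem 3.6.** *Suppose that $\sum_i|\mathtt{score}_{j,i}(k,\omega)|\le R$ for all $j,k,\omega$. With probability at least $1-\delta$, for all $\mu\in[-1,1)^d$,*
$$|Pf_\mu-P_Nf_\mu|\lesssim H\sqrt{\frac{d\log Z_\mu+\ell}N},\qquad\text{where }Z_\mu=2+\frac{2R\,\tau_\mu}\sigma\sum_{j=1}^tT_j^2$$
*and $\tau_\mu$ is the expected tree size of $\mu$.*

*Proof.* For each $s\ge1$, partition $[-1,1)^d$ into half-open dyadic cubes of side $2^{-s}$. Let $G_\mu(x)$ be the least $s$ such that all points in the cube containing $\mu$ take the same actions on $x$ until termination. Set $G_\mu(x)=\infty$ if there is no such $s$. The $s$-outcome with respect to $G$ is constant on each of the $2^{(s+1)d}$ cubes of side $2^{-s}$. Hence $G$ is a $(d,1)$-grading with an infinite cap.

Moving $\mu$ within its cube changes each score by at most $R2^{-s}$. So $G_\mu>s$ only if two perturbed scores are within $2R2^{-s}$ of each other at some step in the first $L_\mu$ rounds. Given the past, this has probability at most $4R2^{-s}/\sigma$ for each pair of actions. The event $L_\mu\ge i$ is determined before round $i$. Summing over rounds, steps, and pairs therefore gives $P(G_\mu>s)\le Z_\mu2^{-s}$.

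It follows that $(PG_\mu^2)^{1/2}\lesssim\log Z_\mu$. Now apply Theorem 3.4 to $G$. ∎

Even inverse-polynomial noise thus replaces the factor $\kappa\Lambda$ in (1) by a logarithm, for scoring rules with arbitrary dependence on the history.

## 4 Learning to minimize tree size

In this section $\kappa$ is finite and the cost is $f_\mu=L_\mu$. Here $H=\kappa$, so Corollary 3.5 is still quadratic in the cap. Variance-sensitive bounds based on pseudo-dimension are also quadratic, because they contain a term of order $H\cdot B\kappa/N$. We avoid this by estimating the tail of each configuration's tree size.

Let $S_\mu(s)=P(L_\mu>s)$ and $\hat S_\mu(s)=P_N(L_\mu>s)$. Since $S_\mu$ is nonincreasing, an upper confidence bound at one size is valid at all larger sizes. Accordingly, let
$$U_\mu(s)=\min_{1\le r\le s}\left\{\hat S_\mu(r)+C_1w\bigl(r,\hat S_\mu(r)\bigr)\right\}.$$
The *tail learner* returns a configuration minimizing $\sum_{s=1}^{\kappa-1}U_\mu(s)$. This sum takes finitely many values, so a minimizer exists.

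A *tail bound* is a nonincreasing function $S:\{0,\dots,\kappa\}\to[0,1]$ with $S(0)=1$ and $S(\kappa)=0$. A configuration $\mu$ *obeys* $S$ if $S_\mu\le S$. Define
$$\Psi(S)=\min_{1\le r\le\kappa}\left\{\sum_{s=0}^{r-1}\sqrt{\frac{S(s)\,(B(s+1)+\ell)}N}+\kappa S(r)+\kappa\gamma(r)\right\}.$$

**Theorem 4.1.** *With probability at least $1-\delta$, the output $\hat\mu$ of the tail learner satisfies*
$$PL_{\hat\mu}-PL_{\mu^*}\lesssim\Psi(S)$$
*for every tail bound $S$ and every configuration $\mu^*$ that obeys $S$.*

*Proof.* Assume the conclusions of Lemma 3.3. Then $S_\mu(s)\le U_\mu(s)$ for all $\mu$ and $s$. Since $PL_\mu=1+\sum_{s=1}^{\kappa-1}S_\mu(s)$, the choice of $\hat\mu$ gives
$$PL_{\hat\mu}-PL_{\mu^*}\le\sum_{s=1}^{\kappa-1}\bigl(U_{\mu^*}(s)-S_{\mu^*}(s)\bigr).\tag{5}$$
By parts 1 and 2 of the lemma,
$$U_{\mu^*}(s)\le S_{\mu^*}(s')+2C_1^2\,w(s',S(s'))\qquad\text{for all }1\le s'\le s.$$

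Fix $r$. For $s\ge r$, take $s'=r$. By (3), these terms contribute $O(\kappa S(r)+\kappa\gamma(r))$ to (5).

For $s<r$, take $s'=s$, so the term is $O(w(s,S(s)))$. Treating $q\ge e^{-s}$ and $q<e^{-s}$ separately shows that $q\ln(e/q)\le(s+1)(q+e^{-s})$. As $d\le B$,
$$w(s,S(s))\le\sqrt{\frac{2S(s)\,(B(s+1)+\ell)}N}+\sqrt{\frac{d\,(s+1)e^{-s}}N}+\gamma(r).$$
The middle terms sum to $O(\sqrt{d/N})$, which is absorbed by the $s=0$ term of $\Psi(S)$. Summing over $s$ and minimizing over $r$ completes the proof. ∎

Taking $r=\kappa$ recovers the rate in (1) whenever that rate is nontrivial. The gain comes from smaller $r$, and it requires no assumption on configurations other than $\mu^*$.

**Corollary 4.2.** *Let $1\le M\le\kappa$, $p\in[4,\infty]$, and $0<\varepsilon\le\kappa$. Suppose that an optimal configuration satisfies $P(L_{\mu^*}>s)\le(M/s)^p$ for all $s>M$. Then*
$$N=O\left(\frac{M^2(BM+\ell)}{\varepsilon^2}+\frac\kappa\varepsilon\left(BM\left(\frac\kappa\varepsilon\right)^{1/p}+d\ln\frac{e\kappa}\varepsilon+\ell\right)\right)$$
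*samples suffice for the tail learner to have excess cost at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $S(s)=1$ for $s\le M$ and $S(s)=(M/s)^p$ for $s>M$, except that $S(\kappa)=0$. For a large constant $C$, take $r=\min\{\kappa,\lceil2M(C\kappa/\varepsilon)^{1/p}\rceil\}$. Then $\kappa S(r)\le\varepsilon/C$. Since $p\ge4$, the sum in $\Psi(S)$ is $O(M\sqrt{(BM+\ell)/N})$. The stated sample size makes both this sum and $\kappa\gamma(r)$ at most $\varepsilon/C$. ∎

For fixed $M$, the dependence on the cap is thus $\widetilde O(\kappa^{1+1/p})$ in place of $\kappa^3$.

## 5 Sample complexity lower bounds

In this section we show that Theorems 3.4 and 4.1 are optimal. We take $t=1$, $d\ge2$, and $T=T_1\ge2$, so $B=d\log_2T$. Learners may be randomized, and they see the full description of each sample.

### 5.1 A search procedure that reads its parameters

All our lower bounds use one search procedure. An instance, which we call a *program*, is a finite $T$-ary tree with leaves at depths between $1$ and $\kappa$. Its edges are labeled by vectors in $\mathbb R^d$ and its leaves by costs. A state is a node of the program, and the leaves are terminal. The actions are the outgoing edges, and the $i$th scoring rule returns the $i$th coordinate of the edge label. Thus $L_\mu$ is the depth of the leaf reached.

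A program can *read* coordinate $c\in[d-1]$ as follows. It maintains an interval, initially $[0,1]$. In each round it splits the interval into $T$ equal parts with midpoints $y_0,\dots,y_{T-1}$. It gives action $k$ the score $2y_k\mu[c]-y_k^2\mu[d]$ and keeps the part chosen. Every $\mu\in\mathbb R^d$ thereby defines a sequence of digits for each $c$. If $\mu[d]=1$, the midpoint nearest to $\mu[c]$ wins. Hence any finite digit sequences for the $d-1$ coordinates are realized by some positive vector $\mu$.

From each digit we take its $\lfloor\log_2T\rfloor$ lowest bits. An *address* $u$ specifies a coordinate, a digit position $i$ called its *depth*, and one of these bits. Write $z_\mu(u)$ for the bit. A program can find $z_\mu(u)$ in $i$ rounds. The number of addresses at each depth is
$$B_0=(d-1)\lfloor\log_2T\rfloor\in[B/4,B].$$

We build distributions from a finite set of addresses with *masses* $\pi_u>0$, summing to at most $1$, and *stakes* $h_u\ge0$. For $y\in\{0,1\}$, let $x_{u,y}$ be a program whose cost is $h_u\mathbf 1\{z_\mu(u)\ne y\}$ plus a term independent of $\mu$. Let $\beta_u=\min\{1,(8N\pi_u)^{-1/2}\}$. For a bit vector $\theta$, the distribution $P_\theta$ gives probability $\pi_u(1+\beta_u)/2$ to $x_{u,\theta_u}$ and probability $\pi_u(1-\beta_u)/2$ to $x_{u,1-\theta_u}$. The remaining mass goes to a program with one round and constant cost.

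**Lemma 5.1.** *Let $W=\sum_uh_u\pi_u\beta_u$. For every learner there is a $\theta$ such that under $P_\theta$, the excess cost is at least $W/8$ with probability at least $1/7$.*

*Proof.* Some configuration matches all of $\theta$. So the excess cost of $\mu$ is $\sum_uh_u\pi_u\beta_u\mathbf 1\{z_\mu(u)\ne\theta_u\}$, which is at most $W$.

If two vectors differ only at $u$, their distributions have Hellinger affinity $1-\pi_u+\pi_u\sqrt{1-\beta_u^2}\ge1-\pi_u\beta_u^2$. The affinity for $N$ samples is then at least $7/8$, so the total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$.

For uniformly random $\theta$, the learner therefore gets each bit wrong with probability at least $1/4$. Its expected excess cost is at least $W/4$. A random variable in $[0,W]$ with mean at least $W/4$ is at least $W/8$ with probability at least $1/7$. ∎

We assign masses in blocks. Suppose that $m$ addresses with stakes at least $h$ share a total mass $p\ge m/(8N)$ equally. Then they contribute at least
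$$h\sqrt{\frac{pm}{8N}}\tag{6}$$
to $W$.

### 5.2 Optimality of the guarantees

We first show that the logarithm in Theorem 3.4 is necessary, even for learning. The construction spreads the expected tree size evenly over many scales.

**Theorem 5.2.** *Let $4\le\tau\le\kappa$ and $N\ge B\tau$. For every learner there is a distribution with costs in $[0,H]$ under which every configuration has expected tree size at most $\tau$, and with probability at least $1/7$ the excess cost is*
$$\Omega\left(H\sqrt{\frac{B\tau}N\log_2\left(2+\frac{\min\{\kappa,N/B\}}\tau\right)}\right).$$

*Proof.* Let $\rho=\min\{\kappa,N/B\}/\tau\ge1$, let $a=\lfloor\tau/4\rfloor\ge\tau/8$, and let $J=1+\lfloor\frac13\log_2\rho\rfloor$. For $j\in[J]$, block $j$ consists of the $m_j=B_02^{j-1}a$ addresses with depth in $(2^{j-1}a,2^ja]$. Give it mass $p_j=2^{-j}/J$. The program $x_{u,y}$ reads $z_\mu(u)$ and stops with cost $H\mathbf 1\{z_\mu(u)\ne y\}$.

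The largest depth is $2^Ja\le\rho\tau\le\kappa$. Every configuration has expected tree size at most $1+\sum_jp_j2^ja=1+a\le\tau$. Moreover,
$$m_j/p_j=J4^jB_0a/2\le8^JB\tau/8\le\rho B\tau\le N,$$
so (6) applies to every block. It gives
$$W\ge HJ\sqrt{\frac{B_0a}{16JN}}\gtrsim H\sqrt{\frac{JB\tau}N}.$$
Since $\log_2(2+\rho)\le5J$, Lemma 5.1 completes the proof. ∎

For tree size, the bound of Theorem 4.1 is optimal for each tail bound separately. The condition $S(2)=1$ below says only that runs of up to three rounds are unrestricted.

**Theorem 5.3.** *Let the cost be tree size, let $\delta=1/10$, and let $N\ge C_2B$ for a sufficiently large universal constant $C_2$. Let $S$ be any tail bound with $S(2)=1$. For every learner there is a distribution under which an optimal configuration obeys $S$, and the excess cost is $\Omega(\Psi(S))$ with probability at least $1/7$.*

*Proof sketch.* Let $r$ be the first size at which $S(r)\le\gamma(r)$. We split $\Psi(S)$ into three terms and force each with its own distribution. The first uses noisy bits at all scales below $r$. The second uses rare, noiseless bits, where a wrong bit sends the run to the cap. The third requires the learner to identify which instances are missing from the support. Appendix B gives the details. ∎

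Under these conditions, the minimax excess tree size is $\Theta(\Psi(S))$. The tail learner attains it without knowing $S$.

### 5.3 Minimizing average tree size is suboptimal

The usual way to tune a solver is to minimize average tree size on the training set. This can require almost quadratically more samples than the tail learner.

**Theorem 5.4.** *Let $d=3$, $T=2$, and $1\le\varepsilon\le\kappa/64$. There is a distribution under which an optimal configuration always has tree size $2$, and the following holds for every $N\le2^{-14}\kappa^2/\varepsilon^2$. With probability at least $7/8$, every minimizer of $P_NL_\mu$ has excess tree size at least $2\varepsilon$.*

*Proof.* Let $p=8\varepsilon/\kappa$ and $m=\lfloor1/(8p)\rfloor\ge1/(16p)$. Every program begins by reading the first bit of coordinate $2$. Call $\mu$ *safe* if this bit is $0$ and *risky* otherwise. For safe configurations, every program stops after two rounds.

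With probability $1-p$ the program is *easy*, and stops after one round for risky configurations. Otherwise it is *hard* and carries a uniformly random index $i\in[m]$. For risky configurations, a hard program reads $m$ bits of coordinate $1$. It stops if bit $i$ is $1$ and at most $m/2$ of the bits are $1$. Otherwise it continues until round $\kappa$.

Every risky configuration reaches the cap on at least half of the hard programs. Its expected tree size is thus at least $1+p(\kappa-1)/2\ge1+3\varepsilon\ge2+2\varepsilon$.

By Markov's inequality, with probability at least $7/8$ the number $X$ of hard samples satisfies $X<8pN\le1/(32p)\le m/2$. Consider the risky configuration whose $1$-bits are exactly the sampled indices. Its average tree size is $1+Xm/N<1+8pm\le2$. Hence every minimizer is risky. ∎

On this distribution, Corollary 4.2 shows that the tail learner needs only $O((\kappa/\varepsilon)\log(\kappa/\varepsilon))$ samples at constant confidence.

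**Remark 5.5.** Variable selection in branch-and-bound can simulate these programs with one extra round. Take $n=\kappa+T+1$ binary variables, with constraints $2y_i\ge1$ for $i<n$ and $2y_n=1$. Maximize $cy_n-\sum_{i<n}y_i$, where the number $c$ encodes the program. Every unfixed variable equals $1/2$ in the optimum of the linear relaxation. Branching on $y_i$ with $i<n$ leaves one feasible child, and branching on $y_n$ leaves none.

While the program runs, give its edge labels to the first $T$ unfixed variables as score vectors, and give the other variables copies of the first label. Once it reaches a leaf, give $y_n$ the all-ones vector and the other variables zero. If $\sum_i\mu[i]>0$, the search branches exactly $L_\mu+1$ times. Otherwise it reaches the cap $\kappa+1$ on every instance.

## 6 Conclusions and future research

We showed that the generalization error of a tree search configuration is controlled by the trees that it builds, and that the cap in the earlier guarantee can be replaced by an expected tree size. We also determined the optimal rate for minimizing tree size as a function of the best configuration's tail. Minimizing the empirical average does not achieve this rate.

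Several questions remain. Our lower bounds use one step per round and specially designed scoring rules, so better bounds may hold for the rules of a particular solver. They concern learners that output one configuration, and portfolios or restarts might do better. Finally, our results are statistical. The tail learner's objective is easy to evaluate from a configuration's training runs, but we do not give an efficient way to minimize it.

## A Omitted proofs from Section 3

*Proof of Lemma 3.3.* Let $\mathcal G_s$ consist of the indicators of all $s$-events of all configurations, together with the functions $H^{-1}f_\mu\mathbf 1\{a<L_\mu\le s\}$. Each member is obtained by applying one of $2s+1$ fixed maps into $[-1,1]$ to the $s$-outcome of a configuration.

**Covering numbers.** Fix a finitely supported $Q$ and $\eta\in(0,1]$. Suppose that $M\ge2$ configurations have $s$-outcomes that differ pairwise with $Q$-probability more than $\eta$. Draw $m=\max\{d,\lceil2\eta^{-1}\ln M\rceil\}$ instances from $Q$. Some pair agrees on all of them with probability at most $\binom M2e^{-\eta m}<1$. By Definition 3.1,
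$$M\le(2e\,4^{\Lambda s}m/d)^d .$$
Let $y=M^{1/d}$. Then $m/d\le1+2\eta^{-1}\ln y\le3\sqrt y/\eta$. Hence $\sqrt y\le6e\,4^{\Lambda s}/\eta$, and $M\le(17\cdot4^{\Lambda s}/\eta)^{2d}$.

Take a maximal set of such configurations with $\eta=z^2/4$. Two functions into $[-1,1]$ that differ with probability at most $\eta$ are within distance $z$ in $L_2(Q)$. So $\mathcal G_s$ is covered by
$$(2s+1)\left(\frac{68\cdot4^{\Lambda s}}{z^2}\right)^{2d}\le\left(\frac{9\cdot4^{\Lambda s}}z\right)^{4d}$$
balls of radius $z$.

**Peeling.** For each $s\ge1$ and each integer $0\le j\le\log_2(N/d)$, apply Theorem 2.1 to $\{g\in\mathcal G_s:Pg^2\le2^{-j}\}$ with $\xi=\ell+(s+j+1)\ln2$. The failure probabilities sum to at most $\delta$. In this application,
$$\Gamma\lesssim Bs+d\ln(e2^j)+\ell\le N\gamma(s),$$
so the deviation is $O(w(s,2^{-j}))$.

Now let $E$ be an $s$-event with $P(E)=q$, and let $g\in\mathcal G_s$ vanish outside $E$. Then $Pg^2\le q$. Take the largest permitted $j$ with $2^{-j}\ge q$, so that $2^{-j}\le2\max\{q,d/N\}$. We have $w(s,d/N)\le2\gamma(s)\le2w(s,q)$. Together with (2), this gives
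$$|Pg-P_Ng|\lesssim w(s,q).\tag{7}$$

**Comparing the two widths.** Apply (7) to $g=\mathbf 1_E$. By (3) and the AM–GM inequality,
$$|q-\hat q|\le q/2+C\gamma(s)$$
for a universal constant $C$. If $q\ge4C\gamma(s)$, then $q/4\le\hat q\le2q$. By (2), the widths $w(s,q)$ and $w(s,\hat q)$ then agree within a factor of $2$. Otherwise $q$ and $\hat q$ are both $O(\gamma(s))$, and by (3) both widths are $\Theta(\gamma(s))$.

In either case the two widths agree within a constant factor. This proves part 1, and parts 2 and 3 follow from (7). ∎

## B Omitted proofs from Section 5

*Proof of Theorem 5.3.* Let $r$ be the least positive integer with $S(r)\le\gamma(r)$. For large $C_2$ we have $\gamma(2)<1$, so $3\le r\le\kappa$. By the choice of $r$,
$$S(s)>Bs/N\qquad\text{for }1\le s<r.\tag{8}$$
Define
$$X_1=\sum_{s=0}^{r-1}\sqrt{\frac{S(s)B(s+1)}N},\qquad X_2=\frac{(\kappa-r)Br}N,\qquad X_3=\frac{\kappa d\ln(eN/d)}N.$$
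For $s<r$, (8) gives $S(s)\ge S(r-1)>Br/(2N)$, so $X_1\gtrsim Br^2/N$. Also $\ell=\ln10\le2B$. Therefore
$$\Psi(S)\lesssim X_1+\kappa\gamma(r)\lesssim X_1+X_2+X_3 .$$
It suffices to force excess cost $\Omega(X_i)$ for each $i$ separately, and then use the construction for the largest term.

**The term $X_1$.** Let $J\ge1$ be the largest integer with $2^J<r$. Let $\Delta_j=S(2^j)-S(2^{j+1})$ for $1\le j<J$, and let $\Delta_J=S(2^J)$. The terms $s=0$ and $s=1$ of $X_1$ are each at most the term $s=2$. Group the other terms by the interval $[2^j,2^{j+1})$ containing $s$. Using $\sqrt{S(2^j)}\le\sum_{i=j}^J\sqrt{\Delta_i}$, we get
$$X_1\lesssim\sqrt{\frac BN}\sum_{j=1}^J2^{3j/2}\sqrt{S(2^j)}\lesssim\sqrt{\frac BN}\sum_{j=1}^J2^{3j/2}\sqrt{\Delta_j}.\tag{9}$$

For $j\in[J]$, let block $j$ consist of the addresses with depth in $(2^{j-2},2^{j-1}]$. Their number $m_j$ lies between $B2^j/16$ and $B2^j/2$. Give the block mass
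$$p_j=\tfrac13\left(\Delta_j+B2^j/N\right).$$
For $u$ in block $j$, the program $x_{u,y}$ reads $z_\mu(u)$. It stops if the bit equals $y$, and otherwise continues until round $2^j$. The stake is thus at least $2^{j-1}$.

By (8), $B2^J/N<S(2^J)\le S(2^j)$ for every $j\in[J]$. Hence
$$\sum_{i=j}^Jp_i\le\tfrac13\left(S(2^j)+2B2^J/N\right)\le S(2^j).$$
In particular, the masses sum to at most $1$. For $s\ge1$, only blocks with $2^j>s$ have runs longer than $s$, and their total mass is at most $S(s)$. So every configuration obeys $S$.

Since $p_j\ge m_j/(8N)$, (6) and (9) give
$$W\gtrsim\sum_{j=1}^J2^j\sqrt{\frac{\Delta_jB2^j}N}\gtrsim X_1 .$$
Now apply Lemma 5.1.

**The term $X_2$.** Give mass $1/(8N)$ to each address of depth at most $r-1$, so that $\beta_u=1$. By (8), the total mass is less than $S(r-1)$. The program $x_{u,y}$ reads $z_\mu(u)$. It stops if the bit equals $y$, and otherwise continues until round $\kappa$. Every stake is at least $\kappa-r$.

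Under $P_\theta$, a configuration matching $\theta$ is optimal. It always stops within $r-1$ rounds, and it exceeds one round with probability less than $S(r-1)$. It therefore obeys $S$. Since $W\ge(\kappa-r)B_0(r-1)/(8N)\gtrsim X_2$, Lemma 5.1 gives the claim.

**The term $X_3$.** Let $\nu=N/(d-1)\ge C_2$ and $K=1+\lceil4\nu/\ln\nu\rceil$, so that $K-1\le5\nu/\ln\nu$. For $c\in[d-1]$ and $1\le k<K$, say that *test $(c,k)$ passes* if $\mu[c]>k\mu[d]$. A program performs this test in one round, by giving its second action the score $\mu[c]-k\mu[d]$ and all other actions the score $0$. By convention, test $(c,0)$ always passes and test $(c,K)$ always fails, and each also takes one round.

For $k\in[K]$, the program $x_{c,k}$ performs tests $(c,k-1)$ and $(c,k)$. If the first passes and the second fails, it continues until round $\kappa$. Otherwise it stops after two rounds.

For every $\mu$ and $c$, the sequence of tests starts with a pass and ends with a failure. So some program $x_{c,k}$ reaches the cap. Let $k_c(\mu)$ be the least such $k$.

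For $\theta\in[K]^{d-1}$, consider the uniform distribution on $\{x_{c,k}:k\ne\theta_c\}$. The configuration with $\mu[d]=1$ and $\mu[c]=\theta_c-\frac12$ has tree size $2$ on the whole support. It is optimal and obeys $S$. Any configuration $\mu$ has excess cost at least
$$\frac{\kappa-2}{K-1}\cdot\frac{|\{c:k_c(\mu)\ne\theta_c\}|}{d-1}.\tag{10}$$

Draw $\theta$ uniformly at random, and fix $c$. Given $\theta$, each of the $K-1$ supported programs $x_{c,k}$ is absent from the sample with probability
$$\left(1-\frac1{(d-1)(K-1)}\right)^N\ge e^{-2\nu/(K-1)}\ge\nu^{-1/2}.$$
The expected number of absent programs is thus at least $4\sqrt\nu/\ln\nu\ge2$. The absence indicators are pairwise negatively correlated, so the variance of their sum is at most its mean. By Chebyshev's inequality, at least one is absent with probability at least $1/2$.

Given the sample, $\theta_c$ is uniform over those $k$ for which $x_{c,k}$ was not observed. With probability at least $1/2$ there are two or more such $k$. Hence $k_c(\hat\mu)\ne\theta_c$ with probability at least $1/4$.

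The second factor in (10) therefore lies in $[0,1]$ and has mean at least $1/4$. So it is at least $1/8$ with probability at least $1/7$. For some $\theta$, with probability at least $1/7$, the excess cost is then at least
$$\frac{\kappa-2}{8(K-1)}\ge\frac{(\kappa-2)\ln\nu}{40\nu}\gtrsim X_3 .\qquad∎$$
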